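# A Local Lemma for Integral Losses: the Price of Coherence in Online Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral loss compares two functions point by point and averages the result with a weight. We ask how well one online forecast can compete with $N$ experts under all weights at once when it must be coherent, that is, monotone for a given partial order. Distribution functions, quantile functions and probabilities of nested events are forecasts of this kind. Without coherence, regret $\eta^{-1}\ln N$ is possible at every point. With coherence, the answer comes from the Lovász local lemma. If the regret at each point $x$ can be kept below $r_x$, then the numbers $(N-1)e^{-\eta r_x}$ satisfy Shearer's condition on the comparability graph. The same condition on $Ne^{-\eta r_x}$ is sufficient for all $N$ exactly when the order embeds in an oriented forest. For a family of arbitrary orders, the price of coherence is bounded if and only if the degrees of the comparability graphs are bounded.

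## 1. Introduction

In online prediction with expert advice [1], a learner repeatedly merges the forecasts of a pool $\mathcal N=\{1,\dots,N\}$ of experts, $N\ge2$. For an $\eta$-mixable loss $\lambda$, the aggregating algorithm (AA) keeps the learner's cumulative loss within $\eta^{-1}\ln N$ of every expert's.

Korotin, V'yugin and Burnaev [2] carried this guarantee over to function-valued forecasts and **integral losses**
$$\lambda_\mu(\gamma,\omega)=\int_{\mathcal X}\lambda\big(\gamma(x),\omega(x)\big)\,d\mu(x),$$
where the weight $\mu$ is a probability measure. They stress that their substitution function does not depend on $\mu$. The full strategy still does. The weight enters the AA's update, and it enters the projection that turns a pointwise aggregate into a legitimate forecast. Yet users of one forecast often have different weights, for example on different tails of a distribution [3].

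A separate AA at each point serves all weights at once. Its output, however, may be a decreasing "distribution function", or may make an event more likely than one it implies. **What regret is possible under all weights at once if the forecast must be coherent?**

We model coherence by a finite partially ordered set $\mathcal X$. Let $\Gamma$ be the set of nondecreasing functions $\mathcal X\to[0,1]$. If the points are events and $x\le z$ means that $x$ implies $z$, then $\Gamma$ consists of the probability assignments compatible with these implications.

> **Protocol 1 (coherent prediction with expert advice).** For $t=1,2,\dots$
> 1. Each expert $n$ announces $\gamma_t^n\in\Gamma$.
> 2. The learner announces $\gamma_t\in\Gamma$.
> 3. The outcome $\omega_t\in\Gamma$ is announced.

The regret at the point $x$ against expert $n$ is
$$R_T(x,n)=\sum_{t=1}^T\big[\lambda(\gamma_t(x),\omega_t(x))-\lambda(\gamma^n_t(x),\omega_t(x))\big].$$

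**Definition 1 (Achievable bounds).** A vector $r\in[0,\infty]^{\mathcal X}$ is *achievable* if a deterministic strategy guarantees $R_T(x,n)\le r_x$ for all $T,x,n$. The least achievable constant bound is denoted by $R^*(\mathcal X,N)$.

Equivalently, the regret under $\lambda_\mu$ is at most $\int r\,d\mu$ for every $\mu$ simultaneously.

The closest earlier result is due to Chernov and Vovk [4]. For binary outcomes and $K$ proper $\eta$-mixable losses, they obtain regret $\eta^{-1}\ln(NK)$ under each loss. Their method, defensive forecasting [5], gives the same bound here with $K=|\mathcal X|$. It is a **union bound** and ignores the order. Recent work treats infinite families of binary losses [6], quantile forecasts under all smooth proper losses [7], and calibrated non-crossing quantiles [8]. These works do not determine how the optimal regret depends on the constraints.

**Our contributions are the following.**

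1. For every order, Shearer's sharp form of the local lemma is a necessary condition for achievability.
2. It is also sufficient, up to an additive $\eta^{-1}\ln\frac N{N-1}$, for orders that embed in an oriented forest. For every other order, sufficiency fails.
3. For arbitrary orders, the price of coherence is at least logarithmic and at most linear in the maximal degree. Both rates occur.

Section 2 fixes the losses and recalls Shearer's condition. Section 3 states and proves the main theorems. Section 4 computes the regret for particular kinds of forecasts, summarised in Table 1. Two auxiliary proofs are in the appendices.

## 2. Preliminaries

Fix a continuous function $w:[0,1]\to(0,\infty)$ and put
$$\lambda(q,y)=\int_y^q(s-y)w(s)\,ds,\qquad \frac1\eta=\max_{0\le s\le1}s(1-s)w(s).$$
Thus $\lambda$ is a Bregman divergence, and $\eta$ is its mixability constant (see [9]). The difference $\lambda(q,y)-\lambda(p,y)=\int_p^q(s-y)w(s)\,ds$ is affine in $y$.

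**Example 1 (Square loss).** For $w\equiv2$ we get $\lambda(q,y)=(q-y)^2$ and $\eta=2$.

**Definition 2 (Shearer's region).** Let $G$ be a graph on a finite set $V$. For $p\in[0,\infty)^V$ and $S\subseteq V$, put
$$Z_S(p)=\sum_{I\subseteq S\text{ independent}}\ \prod_{v\in I}(-p_v).$$
Let $\mathrm{Sh}(G)$ be the set of $p$ with $Z_S(p)\ge0$ for all $S$. Let $\rho(G)$ be the largest $t$ with $t\mathbf 1\in\mathrm{Sh}(G)$.

Shearer [10] showed that strict positivity of all $Z_S(p)$ is the exact condition under which all systems of events with probabilities $p$ and dependency graph $G$ can be avoided with positive probability. We use only the polynomials.

Write $S\ominus v$ for $S$ with $v$ and its neighbours removed. Then
$$Z_{S\cup\{v\}}=Z_S-p_vZ_{S\ominus v}\qquad(v\notin S).\tag{1}$$
The following facts are standard [10, 11].

**Lemma 2.1.** *Let $p\in\mathrm{Sh}(G)$.*

1. *$Z_S(p)$ is nonincreasing in $S$.*
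2. *$Z_S(tp)>0$ for $0\le t<1$. Hence positive vectors are dense in $\mathrm{Sh}(G)$.*
3. *If $G$ is connected and $p$ is positive, then $Z_S(p)>0$ for all $S\ne V$. Hence for connected $G$, the number $\rho(G)$ is the first positive zero of $Z_V(t\mathbf 1)$.*

*Proof.* Part 1 follows from (1). For part 2, let $S'$ keep each element of $S$ independently with probability $t$. Then $Z_S(tp)=\mathbb E Z_{S'}(p)\ge(1-t)^{|S|}$. For part 3, suppose that $S\neq V$ is minimal with $Z_S(p)=0$. Adding an outside neighbour of $S$ makes (1) negative, a contradiction. ∎

The *comparability graph* of $\mathcal X$ joins distinct comparable points, written $x\sim z$. The symbols $\mathrm{Sh}(\mathcal X)$, $\rho(\mathcal X)$ and $\deg x$ refer to this graph.

**Definition 3 (Forest-like order).** An order $\mathcal X$ is *forest-like* if its points are among the vertices of an oriented forest in such a way that $x<z$ exactly when a directed path leads from $x$ to $z$. The edges may be oriented arbitrarily.

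Chains and rooted hierarchies are forest-like.

## 3. Achievable Regret of Coherent Forecasts

**Theorem 3.1 (Local lemma for coherent aggregation).** *Let $\mathcal X$ be a finite partially ordered set.*

*(a) If $r$ is achievable with $N$ experts, then $\big((N-1)e^{-\eta r_x}\big)_x\in\mathrm{Sh}(\mathcal X)$. This holds even if outcomes take only the values $0$ and $1$.*

*(b) If $\mathcal X$ is forest-like and $\big(Ne^{-\eta r_x}\big)_x\in\mathrm{Sh}(\mathcal X)$, then $r$ is achievable with $N$ experts.*

*(c) If $\mathcal X$ is not forest-like, there is $p\in\mathrm{Sh}(\mathcal X)$ such that, for all sufficiently large $N$, the bounds $r_x=\eta^{-1}\ln(N/p_x)$ are not achievable.*

In particular, every forest-like order satisfies
$$\frac1\eta\ln\frac{N-1}{\rho(\mathcal X)}\ \le\ R^*(\mathcal X,N)\ \le\ \frac1\eta\ln\frac N{\rho(\mathcal X)}.\tag{2}$$
Coherence thus costs as much as multiplying the number of experts by $1/\rho(\mathcal X)$. For the remaining orders, the cost is still controlled locally.

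**Theorem 3.2 (Bounded degree).** *For every $\mathcal X$, the bounds $r_x=\eta^{-1}(\ln N+\deg x\cdot\ln2)$ are achievable. If $\Delta=\max_x\deg x\ge3$, then*
$$\ln(N-1)+\ln\frac{\Delta}{\ln\Delta}\ \le\ \eta R^*(\mathcal X,N)\ \le\ \ln N+\Delta\ln2 .$$

### 3.1. Safe vectors

Call the elements of $V=\mathcal X\times\mathcal N$ *nodes*. A vector $a\in[0,\infty)^V$ is *safe* if some strategy guarantees $a(v)e^{\eta R_T(v)}\le1$ for all $v$ and all $T\ge0$. We call $\big(a(v)e^{\eta R_T(v)}\big)_v$ the *state* after $T$ steps. Thus $r$ is achievable exactly when the vector $a(x,n)=e^{-\eta r_x}$ is safe.

**Lemma 3.3.** *The safe vectors form a closed subset of $[0,1]^V$, stable under decreasing coordinates and under weighted geometric means. From a safe vector, the learner can keep the state safe forever.*

*Proof.* Stability under decreasing coordinates is clear. The continuation of a strategy that witnesses safety shows that all later states are safe.

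Let safe vectors $a_j$ tend to $a$, and fix the experts' forecasts. A subsequence of the learner's replies for $a_j$ converges in $\Gamma$. For every outcome, the limiting reply takes $a$ into the closure of the safe set. The learner can therefore stay in this closure forever. The closure lies in $[0,1]^V$, so $a$ is safe.

Finally, $\lambda(q,y)$ is convex in the increasing coordinate $\psi=\int_0^qw$, because $d\lambda/d\psi=q-y$. Average two strategies pointwise in this coordinate. The result is coherent, and its regret is at most the average of theirs. ∎

### 3.2. Necessity

The adversary will make a few nodes compete while no other node's regret decreases. For a safe $a$, a subset $C$ of its support, and $v\in C$, define $a^v$ as follows. It equals $a$ outside $C$, vanishes on $C\setminus\{v\}$, and takes at $v$ the largest value $A_v$ that keeps it safe. Note that $A_v\ge a(v)>0$.

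**Lemma 3.4 (Duel).** *Let $a$ be safe, let $x\le z$, and let $C$ be the set of all support nodes over the interval $[x,z]$. Suppose that either $x=z$, or $C=\{(x,n),(z,m)\}$ with $n\ne m$. Then $\sum_{v\in C}a(v)/A_v\le1$.*

*Proof.* For $s\in[0,1]$, let $f_s$ equal $s$ on $[x,z]$, equal $1$ at all other points above $x$, and equal $0$ elsewhere. Then $f_s\in\Gamma$.

Fix $\varepsilon\in(0,1)$ and an open interval on which $\eta s(1-s)w(s)\ge1-\varepsilon$. Choose distinct $s_1,\dots,s_N$ in it, with $s_n>s_m$ in the second case. Expert $k$ always announces $f_{s_k}$, and the outcomes are $f_{y_t}$ with $y_t\in\{0,1\}$.

Let the learner keep the state safe. Outside $[x,z]$ the experts have zero loss, so no regret decreases there. Lemma 3.3 and the maximality of $A_v$ give, on every such play,
$$\eta R_T(v)\le\ln\big(A_v/a(v)\big)\qquad(v\in C).\tag{3}$$

Let $q_t$ be $\gamma_t(x)$ clipped to the convex hull of those $s_k$ whose index occurs in $C$. Every $(x',k)\in C$ satisfies
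$$\lambda(\gamma_t(x'),s_k)\ge\lambda(q_t,s_k).\tag{4}$$
For $x'=x$ this follows from clipping. For $(z,m)$, either $q_t=s_m$ or $s_m\le q_t\le\gamma_t(x)\le\gamma_t(z)$. This is where coherence is used.

We finish with the usual coding argument. Let $Q$ be the law on $\{0,1\}^T$ with conditional probabilities $q_t$, and let $P_k$ be the i.i.d. Bernoulli$(s_k)$ law. The divergence of Bernoulli$(s_k)$ from Bernoulli$(q)$ is $\int_{s_k}^q\frac{s-s_k}{s(1-s)}ds$. So for $v=(x',k)\in C$, inequalities (3) and (4) give
$$\ln\frac{A_v}{a(v)}\ge\eta\,\mathbb E_{P_k}\sum_{t\le T}\lambda(\gamma_t(x'),s_k)\ge(1-\varepsilon)\,\mathrm{KL}(P_k\|Q).$$

By the law of large numbers, there are disjoint events $E_k\subseteq\{0,1\}^T$ with $P_k(E_k)\to1$. Data processing gives $\mathrm{KL}(P_k\|Q)\ge P_k(E_k)\ln\frac1{Q(E_k)}-o(1)$. Hence $\liminf_TQ(E_k)\ge(a(v)/A_v)^{1/(1-\varepsilon)}$. Sum over $C$ and let $\varepsilon\to0$. ∎

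Let $G_N$ be the graph on $V$ that joins $(x,n)$ to $(z,m)$ when $n\ne m$ and the points $x,z$ are equal or comparable. Write $\widetilde Z$ for its polynomials.

**Lemma 3.5.** *Every safe vector lies in $\mathrm{Sh}(G_N)$.*

*Proof.* Setting coordinates to zero preserves safety, so it suffices to show $\widetilde Z_V(a)\ge0$. We use induction on the size of the support. If the support is independent, then $\widetilde Z_V(a)=\prod_v(1-a(v))\ge0$.

Otherwise we find a clique $C$ of at least two nodes to which Lemma 3.4 applies. If some point carries two support nodes, take all support nodes over that point. If not, take adjacent support nodes $(x,n),(z,m)$ with $x<z$ and $[x,z]$ minimal. A third support node over $[x,z]$ would be adjacent to one of them, contradicting minimality.

Let $a^0$ be $a$ with the coordinates in $C$ set to zero. By Lemma 3.4,
$$a=\sum_{v\in C}\frac{a(v)}{A_v}\,a^v+\Big(1-\sum_{v\in C}\frac{a(v)}{A_v}\Big)a^0$$
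is a convex combination of safe vectors with smaller supports. These vectors agree outside $C$. An independent set meets $C$ at most once, so $\widetilde Z_V$ is jointly affine in the coordinates of $C$. Hence $\widetilde Z_V(a)\ge0$. ∎

*Proof of Theorem 3.1(a).* Fix $t<1$, and put $a(x,n)=te^{-\eta r_x}$ and $p_x=(N-1)te^{-\eta r_x}$. By Lemmas 3.5 and 2.1, every $\widetilde Z_W=\widetilde Z_W(a)$ is positive. Write $Z_S=Z_S(p)$.

Let $x\notin S\subseteq\mathcal X$ and $W\supseteq S\times\mathcal N$, and let $U$ be a set of $N-1$ nodes over $x$ that is disjoint from $W$. We claim that
$$0<\frac{\widetilde Z_{W\cup U}}{\widetilde Z_W}\le\frac{Z_{S\cup\{x\}}}{Z_S}.\tag{5}$$
We use induction on $|S|$, which also gives the positivity of the denominators. Let $z_1,\dots,z_k$ be the neighbours of $x$ in $S$. For $(x,n)\in U$, put
$$S_i=S\setminus\{z_1,\dots,z_i\},\qquad W_i=W\setminus\big(\{z_1,\dots,z_i\}\times(\mathcal N\setminus\{n\})\big).$$
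Since $W\ominus(x,n)\subseteq W_k$, Lemma 2.1 and the induction hypothesis give
$$\frac{\widetilde Z_{W\ominus(x,n)}}{\widetilde Z_W}\ge\prod_{i=1}^k\frac{\widetilde Z_{W_i}}{\widetilde Z_{W_{i-1}}}\ge\prod_{i=1}^k\frac{Z_{S_i}}{Z_{S_{i-1}}}=\frac{Z_{S\ominus x}}{Z_S}.$$
As $U$ is a clique, $\widetilde Z_{W\cup U}=\widetilde Z_W-\sum_{v\in U}a(v)\widetilde Z_{W\ominus v}$. Together with (1), this proves (5).

Thus every $Z_S(p)$ is positive. Let $t\to1$. Only $\{0,1\}$-valued outcomes were used. ∎

### 3.3. Sufficiency for forest-like orders

Put $E(p,q,y)=e^{\eta[\lambda(q,y)-\lambda(p,y)]}$ and $b(p,q)=E(p,q,1)-E(p,q,0)$. The function $b(p,\cdot)$ is continuous, decreasing, and zero at $p$. The supermartingale inequality of defensive forecasting [4, 5], proved for our losses in Appendix A, reads
$$E(p,q,y)\le1+b(p,q)(y-q)\qquad(p,q,y\in[0,1]).\tag{6}$$

Consider one step from a positive state $a$, with experts' forecasts $\gamma^n$. Put
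$$a_x=\sum_na(x,n),\qquad B_x(s)=\frac1{a_x}\sum_na(x,n)\,b(\gamma^n(x),s).$$
For positive weights $m_x$, the learner announces a solution of the concave program
$$q\in\arg\max_{q\in\Gamma}\ \sum_xm_x\int_0^{q_x}B_x(s)\,ds.\tag{7}$$
This replaces the projection of [2]. The main work is to choose $m$ at each step.

Write the edges of the Hasse diagram as $e=(u,v)$ with $u<v$. Let $\mathrm{up}(x)$ and $\mathrm{dn}(x)$ be the sets of edges that leave $x$ upwards and downwards.

**Lemma 3.6.** *After the forecast (7) and an outcome $y\in\Gamma$, the new totals satisfy*
$$0<a'_x\le a_x\big(1+B_x(q_x)(y_x-q_x)\big).\tag{8}$$
*Moreover, there are $g_e\ge0$, with $g_{(u,v)}=0$ unless $q_u=q_v$, such that*
$$m_xB_x(q_x)=\sum_{e\in\mathrm{up}(x)}g_e-\sum_{e\in\mathrm{dn}(x)}g_e.\tag{9}$$

*Proof.* Inequality (8) follows from (6). Extend $B_x$ continuously by constants outside $[0,1]$. Since $B_x(0)\ge0\ge B_x(1)$, clipping to $[0,1]$ does not decrease the objective. So $q$ is also optimal among all real nondecreasing functions. The $g_e$ are Lagrange multipliers for the linear constraints $q_u\le q_v$. ∎

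We also use the elementary inequality
$$\prod_i(1+s_i)_+\ge1+\sum_is_i\qquad\text{if all }s_i\ge0\text{ or all }s_i\le0.\tag{10}$$

Suppose now that the Hasse diagram is a tree. For edge labels $\theta_e\in(0,1)$, define
$$U_x=\prod_{e\in\mathrm{up}(x)}\theta_e,\qquad L_x=\prod_{e\in\mathrm{dn}(x)}(1-\theta_e),\qquad F_x(\theta)=U_x+L_x-1\le1.$$

**Lemma 3.7.** *For every positive $p\in\mathrm{Sh}(\mathcal X)$, there are labels $\theta_e\in(0,1)$ with $p_x\le F_x(\theta)$ for all $x$.*

*Proof.* Root the tree anywhere, and let $T_x$ be the subtree at $x$. If $x$ has a parent $x^*$, put $\sigma_x=Z_{T_x}/Z_{T_x\ominus x^*}$. Working from the leaves to the root, we show that the denominator is positive and that $0<\sigma_x<1$.

Let $U$ and $L$ be the products of $\sigma_c$ over the children $c>x$ and $c<x$ respectively. Let $W=\prod_cZ_{T_c\ominus x}>0$, the product being over all children. Points in different child subtrees are comparable exactly when one is below $x$ and the other is above $x$. An antichain without $x$ must therefore avoid all points below $x$ or all points above $x$. Inclusion–exclusion gives
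$$Z_{T_x}=W(U+L-1-p_x).$$

Suppose that $x^*>x$. Then $Z_{T_x\ominus x^*}=WU>0$, and so
$$(1-\sigma_x)U+L-1=p_x .$$
Since $L\le1$, this shows $\sigma_x<1$. The inequality $Z_{T_x\cup\{x^*\}}\ge0$ shows $\sigma_x\ge p_{x^*}>0$. Label the parent edge by $1-\sigma_x$.

If $x^*<x$, exchange the roles of $U$ and $L$, and label the parent edge by $\sigma_x$. In both cases $F_x(\theta)=p_x$. At the root, $F_x(\theta)-p_x=Z_{\mathcal X}/W\ge0$. ∎

*Proof of Theorem 3.1(b).* We first simplify the order. Every $f\in\Gamma$ extends to any larger order by $z\mapsto\max\{f(x):x\in\mathcal X,\ x\le z\}$, with $\max\emptyset=0$. So we may play on the whole forest of Definition 3, with $r=\infty$ at the added points. Its trees can be treated separately. By Lemmas 2.1 and 3.3, we may assume that $p_x=Ne^{-\eta r_x}$ is positive.

Start from the state $a(x,n)=p_x/N$. The learner maintains labels $\theta_e\in(0,1)$ with
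$$a_x\le F_x(\theta)\quad\text{for all }x.\tag{11}$$
Lemma 3.7 supplies the initial labels. Since $F_x\le1$, maintaining (11) proves the theorem.

The diagram has no cycles, so we can choose $c_x>0$ such that every edge $e=(u,v)$ satisfies
$$\frac{c_uU_u}{\theta_e}=\frac{c_vL_v}{1-\theta_e}=:k_e .$$
Announce the forecast (7) with $m_x=c_xa_x$. After the outcome $y$, put
$$\theta'_e=\theta_e+g_e(y_u-q_u)/k_e .$$
If $g_e>0$, then $q_u=q_v$, and hence $y_u-q_u\le y_v-q_v$. Therefore
$$\theta'_e=\theta_e\Big(1+\frac{g_e(y_u-q_u)}{c_uU_u}\Big),\qquad 1-\theta'_e\ge(1-\theta_e)\Big(1-\frac{g_e(y_v-q_v)}{c_vL_v}\Big).$$

Let $U'_x=\prod_{\mathrm{up}(x)}(\theta'_e)_+$ and $L'_x=\prod_{\mathrm{dn}(x)}(1-\theta'_e)_+$. Apply (10) to each product separately, and then use (9), (11) and (8):
$$U'_x+L'_x-1\ \ge\ F_x(\theta)+a_xB_x(q_x)(y_x-q_x)\ \ge\ a'_x\ >\ 0.$$

It remains to check that $0<\theta'_e<1$. If $\theta'_{(u,v)}\ge1$, then $L'_v=0$, so $U'_v>1$, and some edge in $\mathrm{up}(v)$ has a label above $1$. Repeating this produces an infinite ascending path, which is impossible. Likewise, a label $\theta'_e\le0$ produces an infinite descending path. Thus (11) holds for the new state and labels. ∎

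### 3.4. Failure for all other orders

The following four kinds of orders are the only obstructions.

- The *diamond*: $1<2<4$ and $1<3<4$.
- The *house*: $1<2<3$, $1<4$, $5<3$ and $5<4$.
- The *crowns*: $1<2>3<\dots<m>1$, for even $m\ge6$.
- The *domino*: the crown with $m=6$ and the extra relation $5<2$.

**Lemma 3.8.** *An order that is not forest-like contains one of these as an induced suborder.*

The proof is in Appendix B.

Let $\mathcal Y$ be a connected order. Give each point of $\mathcal Y$ its own expert, and let $\mathcal P\subseteq[0,1]^{\mathcal Y}$ be the set of safe vectors supported on these $|\mathcal Y|$ nodes. By Lemma 3.5, $\mathcal P\subseteq\mathrm{Sh}(\mathcal Y)$.

In this subsection, polynomials without an argument are evaluated at $\rho\mathbf 1$, where $\rho=\rho(\mathcal Y)$. By Lemma 2.1, $Z_{\mathcal Y}=0$ and all other $Z_S$ are positive. Define
$$\kappa_{xz}=\frac{Z_{\mathcal Y\ominus x\ominus z}}{Z_{\mathcal Y\ominus x}\,Z_{\mathcal Y\ominus z}}$$
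for incomparable $x,z$, and $\kappa_{xz}=0$ otherwise.

**Lemma 3.9 (Four-point condition).** *If $\mathcal P=\mathrm{Sh}(\mathcal Y)$, then for all $u<v$ and $u'<v'$,*
$$\beta:=\kappa_{uu'}+\kappa_{vv'}-\kappa_{uv'}-\kappa_{vu'}\ge0 .$$

*Proof.* Put $\nu_x=\rho Z_{\mathcal Y\ominus x}>0$. We use the inner product $\langle h,h'\rangle=\sum_x\nu_xh_xh'_x$ and the hyperplane $H=\mathbf 1^\perp$. Taylor expansion gives
$$\Phi(h):=Z_{\mathcal Y}(\rho e^h)=-\langle\mathbf 1,h\rangle-\tfrac12A(h,h)+O(\|h\|^3),$$
where $A$ is the symmetric form with
$$A(h,h)=\|h\|^2-\sum_{x,z}\nu_x\nu_z\kappa_{xz}h_xh_z .$$
The set $\mathcal C=\{h:\rho e^h\in\mathcal P\}$ is convex by Lemma 3.3, and near $0$ it coincides with $\{\Phi\ge0\}$. Hence $\langle\mathbf 1,h\rangle\le0$ on $\mathcal C$, and $A$ is positive semidefinite on $H$.

Define $\epsilon\in H$ by $(\nu_x\epsilon_x)_x=\mathbf 1_u-\mathbf 1_v+\mathbf 1_{u'}-\mathbf 1_{v'}$. Then
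$$A(\epsilon,\epsilon)=\|\epsilon\|^2-2\beta,\qquad \langle\epsilon,\zeta\rangle\le0\ \text{ for every nondecreasing }\zeta .$$
Let $\xi\in H$ be the vector with $\langle\xi,h\rangle=A(\epsilon,h)$ for all $h\in H$. Choose $s\in(0,1)$ with $\eta s(1-s)w(s)=1$.

Play one step from the state $\rho\mathbf 1$. For small $\delta>0$, the expert of the point $x$ announces the constant function $s+\delta\xi_x$. The learner has a nondecreasing reply $s+\delta\zeta^\delta$ such that, for both constant outcomes $y\in\{0,1\}$, the vector
$$h^y_x=\eta\big[\lambda(s+\delta\zeta^\delta_x,y)-\lambda(s+\delta\xi_x,y)\big]$$
lies in $\mathcal C$.

Let $y$ be Bernoulli$(s)$. The inequality $\mathbb E\langle\mathbf 1,h^y\rangle\le0$ says that
$$\sum_x\nu_x\lambda(s+\delta\zeta^\delta_x,s)\le\sum_x\nu_x\lambda(s+\delta\xi_x,s)=O(\delta^2).$$
So $\zeta^\delta$ is bounded, and along a sequence $\delta\to0$ it tends to a nondecreasing $\zeta$. With $d=\xi-\zeta$, we have
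$$h^y=\eta w(s)\delta(y-s)d+o(\delta),\qquad \mathbb E\langle\mathbf 1,h^y\rangle=\tfrac12\eta w(s)\delta^2\big(\|\zeta\|^2-\|\xi\|^2\big)+o(\delta^2).$$
Since $\langle\mathbf 1,h^y\rangle\le0$ for both values of $y$, we get $d\in H$. The inequality $\mathbb E\Phi(h^y)\ge0$ and the choice of $s$ now give
$$\|\zeta\|^2-\|\xi\|^2+A(d,d)\le0 .$$

On the other hand, $A(d,d)\ge2A(\epsilon,d)-A(\epsilon,\epsilon)=2\langle\xi,d\rangle-A(\epsilon,\epsilon)$. Also $\langle\epsilon,d\rangle\ge\langle\epsilon,\xi\rangle=A(\epsilon,\epsilon)$. Therefore
$$0\ge\|d\|^2-A(\epsilon,\epsilon)\ge2\langle\epsilon,d\rangle-\|\epsilon\|^2-A(\epsilon,\epsilon)\ge A(\epsilon,\epsilon)-\|\epsilon\|^2=-2\beta.\qquad∎$$

*Proof of Theorem 3.1(c).* Let $\mathcal Y\subseteq\mathcal X$ be given by Lemma 3.8. In each case we exhibit pairs $(u,v),(u',v')$ with $\beta<0$.

*Diamond.* The pairs $(1,2),(3,4)$ give $\beta=-\kappa_{23}<0$.

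*House.* The pairs $(1,4),(2,3)$ give
$$\beta=\kappa_{34}-\kappa_{24}=\frac1{(1-\rho)(1-2\rho)}-\frac1{(1-2\rho)^2}<0.$$

*Domino.* Take the pairs $(1,6),(3,4)$. These four points share one value $c$ of $Z_{\mathcal Y\ominus x}$, and $\beta=\big(2(1-\rho)-2\big)/c^2<0$.

*Crown.* Evaluate at $t\mathbf 1$ with $t=1/(4\cos^2\varphi)$. By (1), the polynomial of a path with $j$ vertices is
$$P_j=t^{(j+1)/2}\,\frac{\sin(j+2)\varphi}{\sin\varphi},\qquad P_{-1}=P_0=1.\tag{12}$$
That of the $m$-cycle is $P_{m-1}-tP_{m-3}=2t^{m/2}\cos m\varphi$. At $\varphi=\pi/(2m)$ it vanishes, while $P_j>0$ for $j<m$. So this $t$ equals $\rho$. For points $j$ steps apart along the cycle, $2\le j\le m-2$, the number $\kappa$ is a fixed positive multiple of $P_{j-3}P_{m-j-3}$, and hence of $\sin2j\varphi-\sin2\varphi$. For the pairs $(1,2),(5,4)$, therefore, $\beta$ has the sign of
$$\sin8\varphi+\sin4\varphi-2\sin6\varphi=2\sin6\varphi\,(\cos2\varphi-1)<0.$$

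By Lemma 3.9, there is $p\in\mathrm{Sh}(\mathcal Y)\setminus\mathcal P$. Extended by zero, it lies in $\mathrm{Sh}(\mathcal X)$. Suppose that the bounds $\eta^{-1}\ln(N/p_x)$ are achievable on $\mathcal X$ for some $N>K:=|\mathcal Y|$. Extending forecasts and outcomes as in Section 3.3 shows that $a(x,n)=p_x/N$ is safe on $\mathcal Y$.

Visit the points with $p_x>0$ one at a time, and apply Lemma 3.4 with $x=z$. At least $N-K$ experts have not been selected at earlier points. One of them has $A_{(x,n)}\ge(1-K/N)p_x$. Select it and pass to the safe vector $a^{(x,n)}$.

At the end, distinct points carry distinct experts, so $(1-K/N)p\in\mathcal P$. Since $\mathcal P$ is closed and $p\notin\mathcal P$, this can happen for only finitely many $N$. ∎

### 3.5. Orders of bounded degree

*Proof of Theorem 3.2.* For the lower bound, let $S$ be the set of neighbours of a point of degree $\Delta$. At $\rho\mathbf 1$, formula (1) and Lemma 2.1 give $\rho\le Z_S\le(1-\rho)^\Delta\le e^{-\rho\Delta}$. Hence $\rho\le(\ln\Delta)/\Delta$, and Theorem 3.1(a) applies.

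For the upper bound, we may assume that $\mathcal X$ is connected. The learner maintains positive numbers $\theta_{xz}$, for $x\sim z$, such that
$$\theta_{xz}+\theta_{zx}\le1,\qquad a_x\le\prod_{z\sim x}\theta_{xz}.\tag{13}$$
This implies $a_x\le1$. Initially $a(x,n)=2^{-\deg x}/N$ and $\theta\equiv\frac12$.

At each step, let $m$ maximise
$$\Psi(m)=\sum_xm_x\ln a_x+\sum_x\sum_{z\sim x}m_x\ln\frac{m_x+m_z}{m_x}$$
over probability vectors. By (13) and Gibbs' inequality on each comparable pair, $\Psi\le0$.

The maximiser is positive. Otherwise $m_x=0<m_z$ for some $x\sim z$, and moving mass $\delta$ from $z$ to $x$ would gain at least $\delta\ln(1/\delta)-O(\delta)$. So all partial derivatives of $\Psi$ at $m$ agree, and by homogeneity they equal $\Psi(m)\le0$. This says that (13) also holds for $\theta_{xz}=m_x/(m_x+m_z)$. Reset $\theta$ to these values and announce (7) with the weights $m$.

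By (9), $m_xB_x(q_x)$ is the net outflow at $x$ of a nonnegative upward flow on comparable pairs with equal values of $q$. Take such a flow of least total size. No point has both inflow and outflow, since by transitivity that point could be bypassed. Writing the flow antisymmetrically, we get $m_xB_x(q_x)=\sum_{z\sim x}g_{xz}$, with all terms of one sign.

After the outcome $y$, put
$$\theta'_{xz}=\theta_{xz}\big(1+g_{xz}(y_x-q_x)/m_x\big).$$
The bracket lies between $1$ and $1+B_x(q_x)(y_x-q_x)$, so it is positive by (8). Inequalities (10) and (8) give $a'_x\le\prod_z\theta'_{xz}$. Finally, for $x<z$,
$$\theta'_{xz}+\theta'_{zx}=1+\frac{g_{xz}(y_x-y_z)}{m_x+m_z}\le1.$$
Thus (13) is preserved. ∎

## 4. Forecasting of Distributions and Nested Events

### 4.1. Table of regrets

In this section $\lambda$ is the square loss. By (2), each order in Table 1 has minimax regret between $\frac12\ln\frac{N-1}\rho$ and $\frac12\ln\frac N\rho$. The union bound has $|\mathcal X|$ in place of $1/\rho$.

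| Forecast | Order | Number of points | $1/\rho$ |
|---|---|---|---|
| Unrelated events | antichain | $K$ | $1$ |
| Distribution or quantile function | chain | $K$ | $K$ |
| One event implied by $K$ others | star | $K+1$ | $(1+o(1))\,K/\ln K$ |
| Profile with a known peak | two $K$-chains under a common top | $2K+1$ | $K+\frac12+\sqrt{K+\frac14}$ |
| Alternating lows and highs | $x_1<x_2>x_3<\cdots$ | $K$ | $4\cos^2\frac{\pi}{K+2}$ |

*Table 1. The factor by which coherence multiplies the effective number of experts.*

### 4.2. Continuous ranked probability score and optimal transport

The values of a distribution function at $K$ thresholds form an arbitrary nondecreasing vector in $[0,1]^K$. The integral losses are the threshold-weighted continuous ranked probability scores, and $\{0,1\}$-valued outcomes correspond to point observations. On a chain, $Z_S(p)=1-\sum_{x\in S}p_x$. Hence for all $N\ge2$ and all $K$,
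$$\tfrac12\ln\big((N-1)K\big)\le R^*\le\tfrac12\ln(NK).$$
Let $K\to\infty$. Even with two experts, no strategy that announces distribution functions has regret bounded uniformly over time and weights.

The same bounds hold for quantile functions of distributions on $[0,1]$ at $K$ levels. There the integral losses are level-weighted versions of the quadratic transport cost.

### 4.3. Hierarchies and shape constraints

For a hierarchy with its root on top, the polynomial of a subtree satisfies
$$Z_{T_x}=\prod_{c\text{ child of }x}Z_{T_c}-p_x .$$
By Lemma 2.1, the star has $\rho=(1-\rho)^K$ and the peaked profile has $\sqrt\rho=1-K\rho$. These equations give the corresponding entries of Table 1.

The alternating order describes, for example, a sequence of nightly lows and daily highs. Its comparability graph is a path, and (12) gives $1/\rho=4\cos^2\frac\pi{K+2}<4$. Coherence therefore adds less than $\ln2$ to the bound $\frac12\ln N$, however long the sequence is. The constant $\ln2$ is sharp as $N,K\to\infty$.

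### 4.4. An order whose price is linear in the degree

Order the cube $\{0,1\}^d$ by placing each vertex of even parity below its $d$ neighbours. The symmetric local lemma gives $1/\rho\le e(d+1)$ (see [11]), so formula (2) would predict regret $O(\ln d)$. The true regret is much larger.

**Proposition 4.1.** *For this order and two experts, $\frac{d-1}8\le R^*\le\frac{(d+1)\ln2}2$.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, track the regret against expert 1 at even vertices and against expert 2 at odd vertices. The adversary keeps a subcube $Q$, initially the whole cube. While $\dim Q\ge2$, it splits $Q$ into opposite facets $Q_0$ and $Q_1$.

Expert 1 announces $\mathbf 1_{Q_1}$ at even vertices and $1$ at odd vertices. Expert 2 announces $0$ at even vertices and $\mathbf 1_{Q_1}$ at odd vertices. Both forecasts are coherent. After the learner's reply $q$, the adversary chooses a constant outcome $j\in\{0,1\}$ and keeps $Q_j$. On $Q_j$, the tracked experts have zero loss.

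Half of the vertices $x\in Q_1$ are even. Each of them lies below its neighbour $x'\in Q_0$, so $(1-q_x)^2+q_{x'}^2\ge\frac12$. Averaged over the two choices of $j$, the mean tracked regret on the kept subcube therefore grows by at least $\frac18$. The adversary takes the better choice and repeats, for $d-1$ steps in all. ∎

## 5. Conclusion

When one coherent forecast must serve every weight of an integral loss, each point competes for regret with the points comparable to it. Shearer's polynomials always give a lower bound on the resulting cost. They determine the achievable bounds, up to the difference between $N-1$ and $N$, precisely for forest-like orders.

Two questions remain open. We do not know the exact achievable region for the other orders. Also, Theorem 3.1 concerns bounds that hold at all times, and it does not say how many steps the adversary needs to approach them.

## Appendix A. Proof of Inequality (6)

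The function $E(p,q,\cdot)$ is convex, so
$$E(p,q,y)\le f(p)+b(p,q)(y-q),\qquad f(p):=qE(p,q,1)+(1-q)E(p,q,0).$$
For $p,q\in(0,1)$,
$$f'(p)=\eta w(p)\big[q(1-p)E(p,q,1)-(1-q)pE(p,q,0)\big].$$
The logarithm of the ratio of the two terms in brackets is $\int_q^p\big(\eta w(s)-\frac1{s(1-s)}\big)ds$, and the integrand is nonpositive. Thus $f$ is maximal at $p=q$, where it equals $1$. The boundary cases follow by continuity. ∎

## Appendix B. Proof of Lemma 3.8

We use a theorem of Bandelt and Mulder [12]. Suppose that a finite connected graph with at least two vertices has no induced house, domino, gem, or cycle of length at least five. Then it has a vertex of degree one or a pair of *twins*, that is, two vertices with the same neighbours apart from each other. The house and the domino are the comparability graphs of the orders of those names. A *gem* is a four-vertex path together with a vertex adjacent to all four. The link between these graphs and oriented trees is known [13], and we derive the form we need.

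Let $\mathcal X$ contain none of the listed orders. Odd cycles of length at least five have no transitive orientation. The house, the domino and the even cycles have only one up to isomorphism. So none of the forbidden cycles, houses or dominoes occurs in the comparability graph.

In a gem, two incomparable points cannot lie on opposite sides of the extra vertex. The complement of the four-vertex path is connected, so the extra vertex is above all four points, say. One inner point of the path lies below both of its neighbours on the path, and this gives a diamond. Hence there is no gem either.

We now show by induction on $|\mathcal X|$ that $\mathcal X$ is forest-like. We may assume that it is connected and has at least two points. In each of the following cases, we start from a forest for $\mathcal X\setminus\{x\}$.

*The point $x$ has a single neighbour $z$, say $z<x$.* Then $z$ is minimal in $\mathcal X$. Attach $x$ as a leaf above $z$.

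*The points $x,x'$ are incomparable twins.* Each of their neighbours is above both or below both. There is no diamond, so all neighbours are on one side, say above. Make the vertex $x'$ an auxiliary vertex, and attach $x$ and $x'$ as leaves below it.

*The points $x<x'$ are twins.* The interval $[x,x']$ is a chain, since there is no diamond. Let $z$ be the successor of $x$ in it. Every other point is below both $x$ and $z$, above both, or incomparable with both. Split the vertex $z$ into an edge $(x,z)$, giving its downward edges to $x$ and its upward edges to $z$.

In each case the result is an oriented forest that induces the order of $\mathcal X$. ∎
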